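# Rate-optimal honest intervals for weighted quantile treatment effects by double sampling with informative follow-up

Claude

*Autonomous unpublished manuscript*

**Summary.** Double sampling addresses outcomes that are missing not at random by recontacting some of the patients concerned. Existing methods for weighted quantile treatment effects (WQTEs) assume that success at follow-up is unrelated to the outcome, given the recorded data. We remove this assumption. Each patient needs an unknown, possibly infinite, number $T$ of contact attempts, which may depend on the outcome in any way. The study can afford $B$ attempts in all. For continuous outcomes and known, bounded causal weights, we construct an adaptive design whose confidence interval is valid in finite samples under every distribution. On the probability scale, its width in each arm is at most a constant times the sum of the complete-data error and an explicit functional of the joint law of effort and outcome. If covariates act on nonrespondents only through finitely many strata, this functional is also a lower bound at each individual distribution, up to a constant and a cap set by the quantile level. The bound covers all adaptive designs and all uniformly valid intervals. For the entire quantile process, making the $t$th attempt with probability $t^{-1/2}$ is minimax rate optimal for every effort distribution. In a large cohort, worst-case accuracy of order $B^{-1/2}$ is possible exactly when $\sqrt T$ has finite weighted mean. Designs with a fixed number of preset follow-up phases can lose a power of $B$.

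## 1. Introduction

Quantile treatment effects compare counterfactual distributions away from their centres (Firpo, 2007). Their weighted versions let the analyst choose the target population (Sun, Moodie and Nešlehová, 2021). In electronic health records (EHRs), however, the outcome is often unrecorded for reasons related to its value. One response is double sampling, in which a subsample of patients with missing outcomes is contacted again (Hansen and Hurwitz, 1946; Frangakis and Rubin, 2001; Levis et al., 2022). Sun et al. (2023) developed this approach for WQTEs.

Their analysis needs the follow-up itself to be non-informative. They point out that this is doubtful when patients must answer a call, and they suggest repeated contact efforts as a remedy. They also observe that the capacity to contact patients does not grow with the EHR, and they raise the problem of optimal design under a budget. These concerns interact. If hard-to-reach patients have different outcomes, abandoning them causes bias, while pursuing them all exhausts the budget on a few people. We ask how precisely a WQTE can be determined from a given number of attempts, with no model linking effort to outcome, and how those attempts should be spent.

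Several literatures address parts of this question. Residual nonresponse can be modelled (Alho, 1990) or bounded (Manski, 1990; Coppock et al., 2017). Deming (1953), El-Badry (1956) and Elliott, Little and Lewitzky (2000) optimize finitely many callbacks from specified response rates and costs. When individual costs are reported before data are bought, sampling probabilities proportional to the inverse square root of a cost appear in Roth and Schoenebeck (2012) and Chen et al. (2018). Tao (2026) treats hard budgets with charged failures, for a Bernoulli mean common to all contact channels.

The closest mathematical results concern Monte Carlo estimation. McLeish (2011) and Rhee and Glynn (2015) remove bias by random truncation, and Kahalé (2019) finds the best truncation law. This theory minimizes variance times expected cost within a family of unbiased estimators, and it needs both quantities to be finite. Dagum et al. (2000) estimate a bounded mean with a sample size that is optimal, up to a constant, at every distribution. In their problem all observations cost the same.

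This paper obtains optimality of that last kind when costs are hidden, informative and possibly infinite. We identify a functional $\omega$ that governs the shortest uniformly valid interval at each distribution, budget, confidence level and quantile level. One procedure attains $\omega$, up to constants and the complete-data error, without knowing the law of effort and outcome (Theorem 1). When covariates act through finitely many strata, no procedure improves on $\omega$, even one built for the distribution at hand (Theorem 2). We then give a minimax rule for the entire quantile process (Theorem 3) and quantify the loss from conventional designs (Theorem 4). Outcomes are continuous and weights are bounded throughout. Complete proofs are in the Supplementary Materials below.

## 2. Weighted quantile treatment effects

### 2.1 Notation

Let $Y$ be a real outcome, $Z\in\{0,1\}$ a treatment and $X$ a vector of confounders. Write $e_z(x)=\mathrm{pr}(Z=z\mid X=x)$, and let $g>0$ define the target population. A distribution function and its measure share the same symbol. For a sequence $x_t$, put $\Delta x_t=x_t-x_{t-1}$.

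### 2.2 Identification given complete data

Under no interference, consistency, no unmeasured confounding and positivity, the $g$-weighted distribution function of the potential outcome $Y(z)$ is
$$
F_z(y)=E[W_z1\{Y\le y\}],\qquad W_z=\frac{g(X)\,1\{Z=z\}}{e_z(X)\,E g(X)} .
$$
Let $q_z(\tau)=\inf\{y:F_z(y)\ge\tau\}$. The WQTE is $\beta(\tau)=q_1(\tau)-q_0(\tau)$. We omit $\tau$ when it is fixed.

## 3. The proposed framework

### 3.1 Double sampling with repeated attempts

Each patient has an *effort* $T\in\{0,1,2,\dots,\infty\}$. The outcome is recorded in the EHR when $T=0$, and we put $R=1\{T=0\}$. Otherwise the outcome is obtained, without error, at the $T$th attempt. A patient with $T=\infty$ never responds.

The cohort consists of $n$ independent copies of $(X,Z,T,Y)\sim P$. Initially we see $(X,Z,R,RY)$ for everyone. A *design with budget $B$* then makes at most $B$ attempts, one at a time. Each choice of patient may depend on everything seen so far and on external randomization, and patients may be set aside and resumed. An unsuccessful attempt reveals only that it failed.

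### 3.2 Assumptions

**Assumption 1.** The causal conditions of Section 2.2 hold, $g$ and $e_z$ are known, and $W_z\le\bar w$ for a known constant $\bar w$.

**Assumption 2.** $F_0$ and $F_1$ are continuous.

Let $\mathcal P$ be the set of all laws satisfying these assumptions. It places no restriction on the dependence between $T$ and $Y$, or on the tail of $T$. A design with an interval for $\beta$ is *honest* if the interval has coverage at least $1-\alpha$ under every $P\in\mathcal P$.

Fix a partition $\mathcal X_1,\dots,\mathcal X_m$ of the covariate space into strata; $m=1$ is allowed. The next assumption is needed only for the lower bound at individual distributions.

**Assumption 3.** Given $Z$, the stratum and $R=0$, the pair $(T,Y)$ is independent of $X$.

It holds automatically if $X$ takes $m$ values, each its own stratum.

Throughout, $n,B\ge1$ and $0<\alpha\le0.05$, and
$$
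\ell=\log(1/\alpha),\qquad K=\lceil B/\ell\rceil,\qquad \bar\tau=\min(\tau,1-\tau),\qquad \eta=\sqrt{\bar\tau\ell/n}+\ell/n .
$$
Here $\eta$ is the usual error bound with complete data. Constants $C,C_0,C_1,\dots$ depend only on $m$ and $\bar w$, and $C$ may change from line to line.

### 3.3 An inverse-probability weighted procedure

For sequences $0=c_0\le c_1\le\dots\le c_k$ and $v_1\ge\dots\ge v_k\ge0$, define
$$
\Phi(c,v)=c_k+\sum_{t=1}^k\sqrt{v_t}\,\bigl(\sqrt{c_t}-\sqrt{c_{t-1}}\bigr). \tag{1}
$$

The arms are treated separately, so fix $z$ and let $w_i=W_{zi}/\sum_{i'}W_{zi'}$. If the arm is empty, report $\mathbb R$. The complete-data estimator of $F_z$ decomposes as
$$
F_n(y)=\sum_i w_i1\{Y_i\le y\}=F^o(y)+\sum_{j=1}^m\pi_j\,\mu_j(Y\le y).
$$
The contribution $F^o$ of the recorded outcomes is known. So is the total weight $\pi_j$ of the nonrespondents in stratum $j$, and we put $\pi=\sum_j\pi_j$. Their weighted empirical law $\mu_j$ of $(T,Y)$ is unknown. Strata with $\pi_j=0$ are omitted.

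Drawing nonrespondents from stratum $j$ with replacement, with probabilities proportional to $w_i$, gives independent draws from $\mu_j$. If a patient is drawn again, earlier attempts are reused. We charge for them again, which can only overstate the cost.

A *round* in one stratum takes a depth $k\ge1$, an integer $\gamma\ge2$ and a current interval $[a,b)$, whose endpoints may be infinite. It has three steps.

*Step 1 (pilot).* Draw patients one at a time, giving each up to $k$ attempts. Stop after the first patient for whom the total number of attempts reaches $\gamma k$. Let $N$ be the number drawn. For $t\le k$, the pilot reveals membership of the sets
$$
\{T\ge t\},\qquad A_t^0=\{T\ge t,\,Y<b\}\cup\{T>k\},\qquad A_t^1=\{T\ge t,\,Y>a\}\cup\{T>k\}.
$$
For each such set $A$, put $\tilde\mu(A)=(\gamma+\text{number of draws in }A)/N$.

*Step 2 (design).* Let $d_t\in\{0,1\}$ minimize $\tilde\mu(A_t^{d})$. It is our guess of $1\{Y\le q_z\}$ for a patient who needs at least $t$ attempts. Set
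$$
\tilde v_t=\tilde\mu(A_t^{d_t}),\qquad \tilde c_t=\frac1k\sum_{s\le t}\tilde\mu(T\ge s),\qquad \tilde\omega=\Phi(\tilde c,\tilde v),\qquad M_t=\frac{\gamma}{\tilde\omega}\sqrt{\frac{\tilde v_t}{\tilde c_t}} .
$$
The sequence $M_t$ is decreasing. Make $M=\lceil M_1\rceil$ new draws. Give each an independent cap $L\in\{0,\dots,k\}$ with $\mathrm{pr}(L\ge t)=M_t/M$, and make $\min(T,L)$ attempts.

*Step 3 (estimate).* Put $\Pi_0=0$ and $\Pi_t=1\{L\ge t\}M/M_t$. Let $\hat F(y)$ be the average over the $M$ draws of
$$
\xi(y)=d_1+\sum_{t=1}^{T\wedge k}\Delta\Pi_t\,\bigl(1\{T\le k,\,Y\le y\}-d_t\bigr). \tag{2}
$$
This is the usual augmented weighting for monotone coarsening (Tsiatis, 2006), or equivalently a coupled sum in the sense of Rhee and Glynn (2015). It is observable: terms with $t>L+1$ vanish, and $Y$ enters only through $1\{T\le L,Y\le y\}M/M_T$. The same fact shows that $\hat F$ is a nondecreasing, right-continuous step function.

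The best design depends on the unknown quantile, so we use rounds of increasing depth. Start from the interval $\{y:|F^o(y)-\tau|\le\pi+C_1\eta\}$. Let $\gamma_0=\lceil C_2\ell\rceil$, and let $J$ be the largest integer with $4^J\le B/(C_3\gamma_0)$. For $i=J,J-1,\dots,0$, run a round in every stratum with $k=4^{J-i}$ and $\gamma=(i+1)\gamma_0$. Then replace the current interval by
$$
\Bigl\{y:\ \Bigl|F^o(y)+\sum_j\pi_j\hat F_j(y)-\tau\Bigr|\le C_1\eta+C_0\sum_j\pi_j\tilde\omega_j\Bigr\}. \tag{3}
$$
No rounds are run if $J<0$. Call the final interval $I_z$. If an interval is ever empty, or the arm is about to exceed $B/2$ attempts, stop and set $I_z=\mathbb R$. The constants $C_0,\dots,C_3$ are fixed in Section S.2.

### 3.4 Finite-sample theory for fixed quantiles

For a finite measure $\lambda$ on $\{1,2,\dots,\infty\}\times\mathbb R$, let $\Omega_k(\lambda,y)=\Phi(c,v)$, where
$$
c_t=\frac1k\int (T\wedge t)\,d\lambda,\qquad v_t=\min\{\lambda(T\ge t,\,Y\le y),\ \lambda(T\ge t,\,Y>y)\}. \tag{4}
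$$
Thus $c_t$ is the scaled cost of pursuing everyone for up to $t$ attempts. The quantity $v_t$ measures how divided the patients who need at least $t$ attempts are about $y$. Define
$$
\lambda_{zj}(A)=E\bigl[W_z1\{X\in\mathcal X_j,\ R=0,\ (T,Y)\in A\}\bigr],\qquad \omega_z=\sum_{j=1}^m\Omega_K(\lambda_{zj},q_z).
$$

**Theorem 1.** *The procedure of Section 3.3 has budget $B$. There is a constant $C_*\ge1$, depending only on $m$ and $\bar w$, such that for every $P\in\mathcal P$ and $\tau\in(0,1)$, with probability at least $1-\alpha$,*
$$
q_z\in I_z\quad\text{and}\quad F_z(I_z)\le C_*(\omega_z+\eta),\qquad z=0,1 .
$$
*In particular, $I_1-I_0=\{y_1-y_0:y_z\in I_z\}$ is an honest interval for $\beta(\tau)$.*

The proof is in Section S.2. The pilot learns the relevant probabilities within constant factors, down to a level $c_k$ that is already part of the bound. Each round then reduces the width to about $\omega$ plus the geometric mean of $\omega$ and the previous width. Early rounds are cheap enough to run at higher confidence, so no logarithmic factor is lost.

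**Theorem 2.** *Let $P\in\mathcal P$ satisfy Assumption 3, and fix $z$ and $\tau$. There is a point $q'$ with*
$$
|F_z(q')-\tau|\ge\min(\omega_z,\bar\tau)/200
$$
*such that, for every design with budget $B$ and every honest interval $I$ for $\beta(\tau)$,*
$$
\mathrm{pr}_P\{\mathrm{length}(I)\ge|q'-q_z|\}\ge1/2 .
$$
*Likewise, every honest interval for $q_z$ contains both $q_z$ and $q'$ with $P$-probability at least $1/2$.*

The proof is in Section S.3. The conclusion holds at $P$ itself, and the competing procedure may be chosen with full knowledge of $P$. Cai, Low and Xia (2013) use a benchmark of this kind in shape-constrained regression.

If Assumption 3 fails, replace the conditional law of $(T,Y)$ among nonrespondents by the normalized $\lambda_{zj}$. The new law satisfies Assumption 3 and has the same $F_z$ and $\omega_z$. So the bound always describes the worst case among laws sharing the $\lambda_{zj}$ and the distribution of the initial data.

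Converting probability to length gives the following.

**Corollary 1.** *Let $P\in\mathcal P$ satisfy Assumption 3. For $z=0,1$, suppose that $\eta\le\omega_z\le\bar\tau/(4C_*)$, and that $F_z$ has a density between $f_z/2$ and $2f_z$ on $\{y:|F_z(y)-\tau|\le\bar\tau/2\}$. Put $\Lambda=\omega_0/f_0+\omega_1/f_1$. Then $I_1-I_0$ has length at most $4C_*\Lambda$ with probability at least $1-\alpha$. Every honest interval with budget $B$ has length at least $\Lambda/800$ with probability at least $1/2$.*

Estimated weights can also be used. Suppose they are computed from the initial data and, up to a common factor, have relative error at most a known $\zeta\le1/2$. Then Theorem 1 holds with $\eta+\zeta\bar\tau$ in place of $\eta$, both in the procedure and in the bound. Any probability that the error exceeds $\zeta$ is added to $\alpha$ (Section S.2).

### 3.5 Minimax theory for the entire quantile process

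A much simpler design serves all quantiles at once. Suppose attempt $t$ is allowed with a nonincreasing probability $G_t$. A patient with effort $t$ then contributes $1/G_t$ to the second moment of the weights, and at least $tG_t$ to the expected cost. The choice $G_t=t^{-1/2}$ balances the two for every $t$.

The *square-root rule* uses one stratum. Let $\gamma=\lceil6\log(24/\alpha)\rceil$ and $k=\lfloor B/(2\gamma+2)\rfloor$. In each arm, draw nonrespondents one at a time, with independent caps $L\le k$ satisfying $\mathrm{pr}(L\ge t)=t^{-1/2}$ for $t\le k$. Stop after the first patient for whom the total number of attempts reaches $\gamma k$. With $N$ draws, put
$$
\hat F_z(y)=F^o(y)+\frac{\pi}{N}\sum_{i=1}^N\sqrt{T_i}\,1\{T_i\le L_i,\,Y_i\le y\},\qquad \rho_z=\frac{7\pi\gamma\sqrt k}{N}+C_4\sqrt{\ell/n}.
$$
If $k=0$, take $\hat F_z=F^o$ and $\rho_z=\pi+C_4\sqrt{\ell/n}$. Define
$$
I_z(\tau)=\{y:|\hat F_z(y)-\tau|\le\rho_z\},\qquad r_z=E\Bigl[W_z\min\bigl(1,\sqrt{T/K}\bigr)\Bigr].
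$$

**Theorem 3.** *(a) The square-root rule has budget $B$. For a suitable $C_4$ and every $P\in\mathcal P$, with probability at least $1-\alpha$, for both arms and all $\tau\in(0,1)$,*
$$
q_z(\tau)\in I_z(\tau)\quad\text{and}\quad F_z\{I_z(\tau)\}\le C\bigl(r_z+\sqrt{\ell/n}\bigr).
$$

*(b) Fix $\tau$ and any law of $(X,Z,T)$ compatible with Assumption 1. Take any estimator $\hat\beta$ and any design with budget $B$, even one that is told $T_1,\dots,T_n$ in advance. There is a $P\in\mathcal P$ with that marginal law, whose conditional outcome densities are supported on $[0,1]$ and lie in $[1/2,3/2]$ there, such that*
$$
\mathrm{pr}_P\Bigl[|\hat\beta-\beta(\tau)|\ge\frac{\tau(1-\tau)}{12}\Bigl\{\max_z r_z+\min\bigl(1,\sqrt{\ell/n}\bigr)\Bigr\}\Bigr]>\alpha .
$$

The proof is in Section S.4. On the class in (b), the length of $I_z(\tau)\cap[0,1]$ is at most twice its $F_z$-measure. The two parts therefore match, up to constants, over any compact set of quantile levels in $(0,1)$. Assumption 3 is not needed.

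There are two consequences. First, even perfect prediction of who is hard to reach cannot improve the minimax rate. Second, $\sqrt K\,r_z$ increases to $E(W_z\sqrt T)$. So for fixed $\alpha$ and $n\ge B$, the minimax error is $O(B^{-1/2})$ if and only if $E(W_z\sqrt T)<\infty$ in both arms. The mean effort may be infinite.

### 3.6 Designs with a fixed number of phases

A *$p$-phase design* fixes integers $1=u_0<u_1<\dots<u_p$ in advance. Once attempt $u_{j-1}$ is made on a patient, attempts continue until the patient responds or has had $u_j-1$ of them. Nobody receives $u_p$ attempts. Selection into each phase may be fully adaptive. Double sampling with a fixed contact protocol is the case $p=1$.

**Theorem 4.** *Let $T$ be independent of $(X,Z)$, with $\mathrm{pr}(T\ge t)=\pi_*t^{-\nu}$ for $t\ge1$, where $0<\nu<1$ and $0<\pi_*\le1$. Put $s=\sum_{i=1}^p\{\nu/(1-\nu)\}^i$. There is $c_*>0$, depending only on $(\nu,p,\pi_*,\tau)$, with the following property. For every $p$-phase design making at most $B$ attempts in expectation, and every estimator, some $P$ as in Theorem 3(b) satisfies*
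$$
\mathrm{pr}_P\bigl\{|\hat\beta-\beta(\tau)|\ge c_*B^{-s/(1+2s)}\bigr\}>\alpha .
$$

For fixed $\alpha$ and $n\ge B$, the square-root rule attains $B^{-\min(\nu,1/2)}$ here, with an extra factor $\log B$ at $\nu=1/2$. Since $s/(1+2s)<\min(\nu,1/2)$, every fixed number of phases loses a power of $B$. At $\nu=1/2$, one phase cannot beat $B^{-1/3}$, while the optimum is $B^{-1/2}\log B$.

## 4. Examples

We evaluate $\omega$ in one arm with one stratum, and omit the subscripts.

*Follow-up that always succeeds.* If $T\le1$ and $\lambda$ has mass $\pi_*$, then $\omega=\sqrt{\pi_*v_1/K}+\pi_*/K$. This is Bernstein's bound, which (1) extends to informative effort.

*Permanent refusal.* Let $S_t=\lambda(T\ge t)$. Since $v_t\le S_t$ and $c_t\ge tS_t/K$, we have $\sqrt{v_t}\,\Delta\sqrt{c_t}\le S_t/\sqrt{Kt}$. Hence
$$
\lambda(T=\infty)\le\omega\le3r .
$$
As $B\to\infty$, $r$ decreases to $\lambda(T=\infty)$, the width of the Manski bounds for $F_z(y)$. The theorems therefore cover both point and partial identification.

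*Informative effort can help.* Suppose that half of the nonrespondents have $T=1$ and are evenly split about $q$. Suppose the rest have $T=\lceil\sqrt K\rceil$ and lie above $q$. For a fixed missing fraction, $r\asymp K^{-1/4}$ but $\omega\asymp K^{-1/2}$. Theorem 1 can thus improve on the minimax rate by a power of the budget.

*Tail quantiles.* Let $\lambda(T\ge t)=t^{-\nu}$ with $1/2<\nu<1$, and let $\tau=t_0^{-\nu}\le1/4$ for an integer $t_0\le K$. If $Y$ is independent of $T$, then $\omega\asymp K^{-\nu}+\sqrt{\tau/K}$. If instead $\{Y\le q\}=\{T\ge t_0\}$, then $v_t=\min\{\tau,(t^{-\nu}-\tau)_+\}$ and
$$
\omega\asymp\tau^{-(1-\nu)/(2\nu)}\sqrt{\tau/K}.
$$
When the hardest patients to reach occupy the tail, the penalty over $\sqrt{\tau/K}$ grows without bound as $\tau$ decreases.

## 5. Discussion

Double sampling does not need a non-informative second phase if the investigator randomizes how long each patient is pursued. The resulting precision is governed by $\omega$ at a single quantile, and by $r$ in the worst case over outcome laws. Neither procedure needs advance knowledge of the effort distribution.

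The results have limits. The constants are conservative, and we have not studied numerical performance. Theorem 2 concerns the follow-up term $\omega$; we do not claim that $\eta$ is sharp at every law. Theorem 2 also does not rule out gains from continuous covariates that predict effort or outcome, or from information gathered during failed attempts. Finally, we assume that contact does not alter the outcome and that respondents report it correctly. Recall error and a choice among contact modes are natural next problems.

## Supplementary Materials

### S.1 Preliminary lemmas

We use Bernstein's inequality and the following Chernoff bounds. If $S$ is a sum of independent $[0,1]$-valued variables and $x\ge ES$, then
$$
\mathrm{pr}(S\ge2x)\le e^{-x/3},\qquad \mathrm{pr}(S\ge3x)\le e^{-x},\qquad \mathrm{pr}(S\le ES/2)\le e^{-ES/8}.
$$

**Lemma S.1.** *For sequences as in (1) and $x\ge0$:*

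*(a) $\Phi$ is nondecreasing in $c$ and in $v$, and $\Phi(xc,xv)=x\Phi(c,v)$.*

*(b) $\Phi(c,v+x)\le\Phi(c,v)+\sqrt{xc_k}$.*

*(c) If $c'_t\le c_t+x$ for all $t$, then $\Phi(c',v)\le\Phi(c,v)+x+\sqrt{xv_1}$.*

*(d) $\Omega_{k'}\le(k/k')\Omega_k$ for $k'\le k$, and $\Omega_1(\lambda,y)$ is at least the mass of $\lambda$.*

*Proof.* With $v_{k+1}=0$, summation by parts gives
$$
\Phi=c_k+\sum_t\sqrt{c_t}\,(\sqrt{v_t}-\sqrt{v_{t+1}}).
$$
This form gives monotonicity in $c$ and, by subadditivity of the square root, (c). The form (1) gives the rest of (a), and (b) in the same way. For (d), replacing $k$ by $k'$ multiplies each $c_t$ by $k/k'$ and truncates the sequences. ∎

**Lemma S.2.** *Let $U_i\in[0,1]$ be i.i.d. with mean $\varepsilon>0$. Let $N$ be the first index at which their sum reaches $\gamma\ge2$. Put $n_-=\lfloor\gamma/(2\varepsilon)\rfloor$ and $n_+=\lceil2\gamma/\varepsilon\rceil$. With probability at least $1-2e^{-\gamma/6}$, we have $n_-<N\le n_+$, and hence $\gamma/(2\varepsilon)\le N\le3\gamma/\varepsilon$.*

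*Proof.* Apply the first Chernoff bound to the first $n_-$ terms, with $x=\gamma/2$. Apply the third to the first $n_+$ terms. ∎

**Lemma S.3.** *Let $(U_i,O_i)$ be i.i.d. with $U_i\in[0,1]$, and let $S(A)=\sum_iU_i1\{O_i\in A\}$ have a fixed number of terms. Let $\mathcal A$ be a countable family totally ordered by inclusion, and let $\gamma\ge1$. With probability at least $1-4e^{-\gamma}$,*
$$
ES(A)/2-4\gamma\le S(A)\le3ES(A)+3\gamma\qquad\text{for all }A\in\mathcal A .
$$

*Proof.* For $j\ge1$, the union of the members with $ES(A)\le j\gamma$ has mean at most $j\gamma$. Its sum exceeds $3j\gamma$ with probability at most $e^{-j\gamma}$. The intersection of the members with $ES(A)\ge8j\gamma$, if there are any, has mean at least $8j\gamma$. Its sum is below $4j\gamma$ with probability at most $e^{-j\gamma}$.

These probabilities total at most $4e^{-\gamma}$. Outside these events, use $j=\max\{1,\lceil ES(A)/\gamma\rceil\}$ for the upper bound and $j=\lfloor ES(A)/(8\gamma)\rfloor$ for the lower bound, which is trivial if $j=0$. ∎

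**Lemma S.4.** *If $\mathrm{KL}(\mathbb P\|\mathbb P')\le\ell/5$ and $\mathbb P'(A)\le\alpha$, then $\mathbb P(A)\le0.44$.*

*Proof.* Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\ell\,\mathbb P(A)-\log2$, and $\ell\ge\log20$. ∎

### S.2 Proof of Theorem 1

We first analyse one round. For an open or closed lower half-line $H$, define $\hat F(H)$ by replacing $Y\le y$ with $Y\in H$ in (2).

**Lemma S.5.** *Run a round on draws from any probability law $\mu$ with $T\ge1$. Fix $y_0\in[a,b)$ and three lower half-lines. Put $H_0=(-\infty,y_0]$, $u=\mu(a<Y<b)$ and $\Omega=\Omega_k(\mu,y_0)$. There are absolute constants $C_0$ and $C$ such that, with probability at least $1-Ce^{-\gamma/6}$:*

*(i) $\tilde\omega\le C(\Omega+\sqrt{u\Omega})$;*

*(ii) the round makes at most $C\gamma k$ attempts;*

*(iii) each of the three half-lines $H$ satisfies*
$$
|\hat F(H)-\mu(Y\in H)|\le C_0\tilde\omega+\tfrac12\mu(Y\in H\triangle H_0).
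$$

*Proof.* Let $c,v$ be as in (4) for $(\mu,y_0)$, and put $\varepsilon=c_k=E_\mu(T\wedge k)/k$. Then $\mu(T>k)\le\varepsilon\le\Omega$. By concavity, $c_t\ge t\varepsilon/k$.

*The pilot.* Apply Lemma S.2 with $U_i=(T_i\wedge k)/k$. Apply Lemma S.3 to each of the three nested families in Step 1, at the fixed sample sizes $n_-$ and $n_+$. The counts at $N$ lie between the counts at these sizes, and $n_-\ge\gamma/(4\varepsilon)$. So, with probability at least $1-Ce^{-\gamma/6}$,
$$
C^{-1}\{\mu(A)+\varepsilon\}\le\tilde\mu(A)\le C\{\mu(A)+\varepsilon\} \tag{S1}
$$
for all these sets. For the lower bound, use
$$
\gamma+\text{count}\ \ge\ \gamma+\text{count}/8\ \ge\ \gamma/2+n_-\mu(A)/16 .
$$
From now on, condition on a pilot satisfying (S1). It follows that
$$
\tilde c_t\le Cc_t,\qquad \tilde c_k\ge\varepsilon/C,\qquad \varepsilon/C\le\tilde v_t\le C(v_t+u+\varepsilon). \tag{S2}
$$
Lemma S.1(a,b) gives $\tilde\omega\le C\{\Omega+\sqrt{(u+\varepsilon)\varepsilon}\}$, which proves (i). From (S2) we also get
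$$
1/M_k\le C\tilde\omega/\gamma,\qquad \mu(T>k)\le C\tilde\omega. \tag{S3}
$$

*Cost.* The pilot makes fewer than $(\gamma+1)k$ attempts. By (S1), $\mu(T\ge t)\le Ck\,\Delta\tilde c_t$. Also $\Delta\tilde c_t/\sqrt{\tilde c_t}\le2\Delta\sqrt{\tilde c_t}$. The expected cost of Step 2 is therefore
$$
\sum_{t\le k}M_t\,\mu(T\ge t)\le\frac{C\gamma k}{\tilde\omega}\sum_{t\le k}\sqrt{\tilde v_t}\,\Delta\sqrt{\tilde c_t}\le C\gamma k .
$$
Each draw costs at most $k$, so the second Chernoff bound proves (ii).

*Error.* Fix $H$, and let $D=\mu(Y\in H\triangle H_0)$ and $\chi=1\{T\le k,Y\in H\}$. The sequence $(\Pi_t)_{t\ge1}$ is a mean-one martingale, independent of $(T,Y)$, with $E\Pi_t^2=M/M_t$. With the convention $1/M_0=0$, this gives
$$
E(\xi\mid T,Y)=\chi,\qquad E\{(\xi-d_1)^2\mid T,Y\}=M\sum_{t\le T\wedge k}\Delta(1/M_t)\,1\{\chi\ne d_t\}.
$$
Because $a\le y_0<b$, the event $\{T\ge t,\chi\ne d_t\}$ lies in $A_t^{d_t}\cup\{Y\in H\triangle H_0\}$. By (S1),
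$$
\mathrm{var}\,\hat F(H)\le\frac{C\tilde\omega}{\gamma}\sum_{t\le k}\tilde v_t\,\Delta\sqrt{\tilde c_t/\tilde v_t}+\frac{D}{M_k},
$$
where we set $\tilde v_0=\tilde v_1$. The inequality $\tilde v_t/\sqrt{\tilde v_{t-1}}\ge2\sqrt{\tilde v_t}-\sqrt{\tilde v_{t-1}}$ implies
$$
\tilde v_t\,\Delta\sqrt{\tilde c_t/\tilde v_t}\le2\sqrt{\tilde v_t}\,\Delta\sqrt{\tilde c_t}-\Delta\sqrt{\tilde c_t\tilde v_t}.
$$
The last term telescopes, so the sum is at most $2\tilde\omega$. By (S3), the variance is at most $C(\tilde\omega^2+D\tilde\omega)/\gamma$.

The path of $\Pi$ rises and then drops at most once. Hence $|\xi-d_1|/M\le2/M_k\le C\tilde\omega/\gamma$. The bias of $\hat F(H)$ is at most $\mu(T>k)\le C\tilde\omega$. By Bernstein's inequality, with probability at least $1-2e^{-\gamma}$ the total error is at most
$$
C\bigl(\tilde\omega+\sqrt{D\tilde\omega}\bigr)\le C_0\tilde\omega+D/2 .
$$
This proves (iii) and fixes $C_0$. ∎

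**The rounds, given the cohort.** Fix an arm and write $q=q_z$. Condition on the full cohort, and suppose that
$$
|F_n(q)-\tau|\le C_1\eta. \tag{S4}
$$
Put $\Theta_k=C_1\eta+\sum_j\Omega_k(\pi_j\mu_j,q)$.

Consider the rounds at depth $k$. Suppose they start from an interval $[a,b)$ containing $q$, with $F_n\{(a,b)\}=u$. Let $\hat F$ be the combined estimator in (3), and let $\rho$ be the right side of the inequality there. Lemma S.5(i), homogeneity and the Cauchy–Schwarz inequality give
$$
\rho\le\bar\rho:=C\bigl(\Theta_k+\sqrt{u\Theta_k}\bigr).
$$
Given the cohort, $\bar\rho$ is determined before these rounds begin. For three half-lines that are also determined by then, part (iii) gives
$$
|\hat F(H)-F_n(H)|\le\rho-C_1\eta+\tfrac12F_n(H\triangle H_0),\qquad H_0=(-\infty,q]. \tag{S5}
$$
We choose the three half-lines as follows.

First take $H=H_0$. By (S4) and (S5), the new interval $[a',b')$ contains $q$.

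Next let $y_+$ be the smallest $y$ with $F_n\{(q,y]\}\ge5\bar\rho$, and take $H=(-\infty,y_+]$. Then
$$
\hat F(y_+)\ge\tau+\tfrac52\bar\rho-\rho>\tau+\rho .
$$
So $b'\le y_+$, and $F_n\{(q,b')\}\le5\bar\rho$. This last bound is trivial if $y_+$ does not exist.

Finally let $y_-$ be the largest $y$ with $F_n\{[y,q]\}\ge5\bar\rho$, and take $H=(-\infty,y_-)$. The same argument gives $F_n\{(a',q]\}\le5\bar\rho$.

The new open interval therefore has mass
$$
u'\le C\bigl(\Theta_k+\sqrt{u\Theta_k}\bigr). \tag{S6}
$$

Choose $A\ge1$ with $C(1+2\sqrt A)\le A$, for the constant in (S6). If $u\le4A\Theta_k$, then
$$
u'\le A\Theta_k\le4A\Theta_{4k}
$$
by Lemma S.1(d). The starting interval contains $q$, and its interior has $F_n$-mass at most $3(\pi+C_1\eta)\le3\Theta_1$. By induction, the final interval contains $q$, and its interior has mass at most $A\Theta_{4^J}$.

The failure probabilities from Lemma S.5 total at most $Cm\sum_{i\ge0}e^{-(i+1)\gamma_0/6}$. Choose $C_2\ge1$ so that this is at most $\alpha/4$. If no round fails, the cost is at most $Cm\gamma_04^J\sum_{i\ge0}(i+1)4^{-i}$. Choose $C_3\ge1$ so that this is at most $B/2$. The procedure then does not stop early.

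If $J\ge0$, then $4^J\le K\le C4^J$. If $J<0$, then $K\le C$. In both cases Lemma S.1(d) shows that, given (S4), with conditional probability at least $1-\alpha/4$,
$$
q\in I_z,\qquad F_n(\text{interior of }I_z)\le C\Theta_K. \tag{S7}
$$

**From the cohort to the population.** Put $x=\ell/n$. If $x$ exceeds a sufficiently small constant, a large $C_1$ makes both (S4) and the width bound trivial. Otherwise, the following statements hold together with probability at least $1-\alpha/4$.

1. We have $n^{-1}\sum_iW_{zi}\in[1/2,2]$, and (S4) holds for a large $C_1$. This is Bernstein's inequality, since $W_z(1\{Y\le q\}-\tau)$ has mean zero and variance at most $\bar w\bar\tau$.

2. We have $\pi_j\mu_j(A)\le C\{\lambda_{zj}(A)+x\}$ for every $j$ and all sets $\{T\ge t\}$, $\{T\ge t,Y\le q\}$ and $\{T\ge t,Y>q\}$. This is Lemma S.3 with $U=W_z/\bar w$ and $\gamma=C\ell$.

3. We have $F_z(A)\le C\{F_n(A)+x\}$ for all intervals $(q,y)$ and $(y,q]$. This is Lemma S.3 for rational $y$, followed by monotone limits.

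In the population, $v_1\le\bar\tau$. Statement 2 and Lemma S.1(a–c) therefore give
$$
\Omega_K(\pi_j\mu_j,q)\le C\bigl\{\Omega_K(\lambda_{zj},q)+x+\sqrt{x\bar\tau}\bigr\}.
$$
Hence $\Theta_K\le C(\omega_z+\eta)$. Statement 3, (S7) and continuity of $F_z$ now give $F_z(I_z)\le C(\omega_z+\eta)$. A union bound over the two arms completes the proof. ∎

**Estimated weights.** The argument for (S7) holds for any weights determined by the initial data. Relative error $\zeta\le1/2$ changes each $w_i$ by a factor that lies in $[1/3,3]$ and is within $4\zeta$ of one. So statements 2 and 3 persist, and $F_n(q)$ changes by at most $4\zeta(\bar\tau+C_1\eta)$. After enlarging $C_1$, this proves the claim at the end of Section 3.4.

### S.3 Proof of Theorem 2

We may assume that $\omega:=\omega_z>0$. In this section $\pi_j$ denotes the mass of $\lambda_{zj}$, and $\mu_j=\lambda_{zj}/\pi_j$. Strata of mass zero are omitted. By Assumption 3, given the initial data, the nonrespondents in arm $z$ are independent with laws $\mu_j$.

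We form $P'$ by replacing each $\mu_j$ with a law $\mu_j'$ and changing nothing else. Let $\mathbb P$ and $\mathbb P'$ be the laws of everything the design observes.

**Information per attempt.** Let $\mathcal G_k$ be the $\sigma$-field revealed by up to $k$ attempts on one patient. Let $\mathrm{KL}_{jk}$ be the divergence of $\mu_j$ from $\mu'_j$ on $\mathcal G_k$. We claim that
$$
\mathrm{KL}_{jk}\le\frac{E_{\mu_j}(T\wedge k)}{5K}\ \text{ for all }j,k\quad\Longrightarrow\quad\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac{\ell}{5}. \tag{S8}
$$

Fix $j$, and write $S_t=\mu_j(T\ge t)$. Let $n_t$ be the $\mathbb P$-expected number of $t$th attempts made in this stratum of arm $z$. Given the past, a patient with $t-1$ failures has law $\mu_j(\cdot\mid T\ge t)$. Hence $n_{t+1}\le n_tS_{t+1}/S_t$. So the sequence $h_t=n_t/S_t$, taken to be zero when $S_t=0$, is nonincreasing. It vanishes for $t>B$.

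Let $\kappa_t$ be the divergence of the result of attempt $t$, given $T\ge t$. By the chain rule, $\mathrm{KL}_{jk}=\sum_{t\le k}S_t\kappa_t$. The contribution of this stratum to $\mathrm{KL}(\mathbb P\|\mathbb P')$ is
$$
\sum_tn_t\kappa_t=\sum_k(h_k-h_{k+1})\,\mathrm{KL}_{jk}\le\frac1{5K}\sum_k(h_k-h_{k+1})\sum_{t\le k}S_t=\frac1{5K}\sum_tn_t .
$$
Summing over $j$ and using $B/K\le\ell$ proves (S8).

**The alternative.** Let $\delta=\min(\omega,\bar\tau)/200$, and choose $y_\pm$ with $F_z(y_\pm)=\tau\pm\delta$. Let $\varepsilon=E\{W_z\min(1,T/K)\}$, which is the sum of the terms $c_K$ in $\omega$.

*Case 1: $\varepsilon\ge\omega/8$.* Put $p_t=\min(1,t/K)/10$. The two quantities $E[W_zp_T1\{Y\le q_z\}]$ and $E[W_zp_T1\{Y>q_z\}]$ sum to $\varepsilon/10$. So one of them is at least $\omega/160$, which exceeds $\delta$.

If it is the first, keep $T$ and, with probability $p_T$, replace $Y$ by an independent uniform variable on $(y_+,y_++1)$. Then $F_z'(y_+)<\tau$. If it is the second, use $(y_--1,y_-)$ instead. Then $F_z'(y_-)>\tau$.

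Given $T=t$, the divergence between the outcome laws is at most $-\log(1-p_t)\le t/(5K)$. The law of $T$ is unchanged, so the hypothesis of (S8) holds.

*Case 2: $\varepsilon<\omega/8$.* Let $c_{jt},v_{jt}$ be as in (4) for $(\mu_j,y_+)$ and depth $K$. Moving the threshold from $q_z$ to $y_+$ changes each $\pi_jv_{jt}$ by at most $\lambda_{zj}(q_z<Y\le y_+)$. These amounts sum over $j$ to at most $\delta$. Lemma S.1(b) and the Cauchy–Schwarz inequality give
$$
\sum_j\pi_j\Omega_K(\mu_j,y_+)\ge\omega-\sqrt{\delta\varepsilon}.
$$
Let $\mathcal T_j=\{t\le K:v_{jt}\ge c_{jK}\}$. Indices outside $\mathcal T_j$ contribute at most $c_{jK}$ to the sum in (1). Therefore
$$
\sum_j\pi_j\sum_{t\in\mathcal T_j}\sqrt{v_{jt}}\,\Delta\sqrt{c_{jt}}\ge\omega-2\varepsilon-\sqrt{\delta\varepsilon}\ge\omega/2. \tag{S9}
$$

Now fix $j$ and omit it from the notation. For $t\in\mathcal T$ define
$$
\phi_t=1\{T\ge t\}\bigl[1\{Y\le y_+\}-\mu(Y\le y_+\mid T\ge t)\bigr],\qquad \sigma_t^2=E_\mu\phi_t^2\ge v_t/2 .
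$$
Put
$$
\phi=\sum_{t\in\mathcal T}\Delta\sqrt{c_t}\;\frac{\phi_t}{\sigma_t},\qquad d\mu'=(1-\phi/3)\,d\mu .
$$
We have $E_\mu\phi=0$. Also $|\phi|\le\sqrt2$, because $\sigma_t^2\ge c_K/2$ on $\mathcal T$. So $\mu'$ is a probability law.

For $t>k$ we have $E_\mu(\phi_t\mid\mathcal G_k)=0$. Minkowski's inequality then gives
$$
\|E_\mu(\phi\mid\mathcal G_k)\|_2\le\sum_{t\le k\wedge K}\Delta\sqrt{c_t}=\sqrt{c_{k\wedge K}} .
$$
Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, it follows that $\mathrm{KL}_{jk}\le E_\mu(T\wedge k)/(9K)$. So the hypothesis of (S8) holds.

Finally, $E_\mu[\phi_t1\{Y\le y_+\}]=\sigma_t^2$. By (S9),
$$
F_z'(y_+)\le\tau+\delta-\omega/(6\sqrt2)<\tau .
$$

**Conclusion.** In both cases $P'\in\mathcal P$, and its quantile $q'$ in arm $z$ satisfies $|F_z(q')-\tau|\ge\delta$. The other arm is unchanged.

An honest interval misses $\beta(P')$ with $\mathbb P'$-probability at most $\alpha$. By (S8) and Lemma S.4, it does so with $\mathbb P$-probability at most $0.44$. It misses $\beta(P)$ with $\mathbb P$-probability at most $0.05$. So it contains both values with $\mathbb P$-probability at least $1/2$, and they differ by $|q'-q_z|$. The argument for $q_z$ is identical. ∎

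### S.4 Proofs of Theorems 3 and 4

**A maximal inequality.** Let $(V_i,Y_i)$ be i.i.d. with $V$ bounded, and put
$$
D_h=\sup_y\Bigl|\sum_{i\le h}\bigl(V_i1\{Y_i\le y\}-E[V1\{Y\le y\}]\bigr)\Bigr| .
$$
Let $\epsilon_i$ be independent random signs and let $\theta>0$. Symmetrization gives
$$
Ee^{\theta D_h}\le E\exp\Bigl(2\theta\sup_y\Bigl|\sum_{i\le h}\epsilon_iV_i1\{Y_i\le y\}\Bigr|\Bigr).
$$
After ordering the $Y_i$, the supremum is at most a maximum of absolute partial sums of independent symmetric variables. By Lévy's inequality, its tail is at most twice that of the full sum. See van der Vaart and Wellner (1996, Lemma 2.3.1 and Proposition A.1.2) for both facts. Since $D_h$ is a submartingale, Doob's inequality gives
$$
\mathrm{pr}\Bigl(\max_{i\le h}D_i>x\Bigr)\le4e^{-\theta x}\{E\cosh(2\theta V)\}^h. \tag{S10}
$$

**Proof of Theorem 3(a).** Suppose first that $k\ge1$. Each arm makes fewer than $(\gamma+1)k\le B/2$ attempts.

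Condition on the cohort, and let $\mu$ be the weighted empirical law of the nonrespondents in one arm. Put
$$
A=E_\mu\sqrt{T\wedge k},\qquad \varepsilon=E\min(T,L)/k,\qquad V=\sqrt T\,1\{T\le L\}.
$$
Since $\sqrt t\le\sum_{s\le t}s^{-1/2}\le2\sqrt t$, we have $A\le k\varepsilon\le2A$. Moreover,
$$
V\le\sqrt k,\qquad EV^2\le k\varepsilon,\qquad E[V1\{Y\le y\}]=\mu(T\le k,Y\le y).
$$

Apply Lemma S.2 to the costs divided by $k$. Apply (S10) with $h=n_+\le3\gamma/\varepsilon$, $\theta=1/(2\sqrt k)$ and $x=4\gamma\sqrt k$. Since $\cosh u\le1+0.55u^2$ for $|u|\le1$, the right side of (S10) is at most $4e^{-0.35\gamma}$. So, with probability at least $1-6e^{-\gamma/6}\ge1-\alpha/4$,
$$
D_N\le4\gamma\sqrt k,\qquad \gamma/(2\varepsilon)\le N\le3\gamma/\varepsilon .
$$
On this event, $\mu(T>k)\le A/\sqrt k\le\varepsilon\sqrt k\le3\gamma\sqrt k/N$. Hence
$$
\|\hat F_z-F_n\|_\infty\le\frac{7\pi\gamma\sqrt k}{N}\le\frac{28\pi A}{\sqrt k}\le C\sum_iw_i\min\bigl(1,\sqrt{T_i/K}\bigr),
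$$
where the last step uses $K\le Ck$. If $k=0$, then $K\le C$. In that case $\|\hat F_z-F_n\|_\infty\le\pi$, and $\pi$ obeys the same final bound.

Now apply (S10) to the cohort, with $V=W_z$, $\theta=\sqrt{\ell/n}$ and $\cosh u\le e^{u^2/2}$. Apply Hoeffding's inequality to $W_z\min(1,\sqrt{T/K})$. After normalizing the weights, we find that with probability at least $1-\alpha/4$,
$$
\|F_n-F_z\|_\infty\le C_4\sqrt{\ell/n},\qquad \sum_iw_i\min\bigl(1,\sqrt{T_i/K}\bigr)\le r_z+C\sqrt{\ell/n}.
$$
Thus $\|\hat F_z-F_z\|_\infty\le\rho_z\le C(r_z+\sqrt{\ell/n})$. It follows that each $I_z(\tau)$ contains $q_z(\tau)$ and has $F_z$-measure at most $4\rho_z$. A union bound over the arms completes the proof. ∎

**A two-point bound.** Fix an arm $z$, the law of $(X,Z,T)$, and a function $\delta(T)\in[0,1/2]$. Under $P$, let $Y$ be uniform on $[0,1]$ and independent of $(X,Z,T)$. Under $P'$, let its conditional density on $[0,1]$ be
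$$
1+\delta(T)\,1\{Z=z\}\,(1\{y\le\tau\}-\tau).
$$
Then $F'_z(\tau)=\tau+\tau(1-\tau)E\{W_z\delta(T)\}$. The density of $F_z'$ is at most $3/2$, so the two values of $\beta$ differ by at least $\frac23\tau(1-\tau)E\{W_z\delta(T)\}$.

The cohort's values of $(X,Z,T)$ have the same law under $P$ and $P'$. Given these values, each revealed outcome adds at most $\delta(T_i)^2/4$ to the divergence. Lemma S.4 therefore gives the following. If
$$
E_P\sum_{i:\,Y_i\text{ revealed}}\delta(T_i)^2\le4\ell/5, \tag{S11}
$$
then no estimator can have error below $\tau(1-\tau)E\{W_z\delta(T)\}/3$ with probability at least $1-\alpha$ under both laws.

**Proof of Theorem 3(b).** Take the arm with the larger $r_z$, and
$$
\delta(T)=\tfrac14\bigl\{\min(1,\sqrt{T/K})+\min(1,\sqrt{\ell/n})\bigr\}.
$$
Then $\delta(T)^2\le(T/K+\ell/n)/8$. At most $n$ outcomes are revealed, and their efforts sum to at most $B$. The sum in (S11) is thus at most $\ell/4$, and the two-point bound gives the claim. ∎

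**Proof of Theorem 4.** Suppose an estimator has error below $x$ with probability at least $1-\alpha$ under all the laws concerned.

Consider a phase $j$ with $u_j\ge2u_{j-1}$. Given the past, a patient entering it has expected cost
$$
\sum_{t=u_{j-1}}^{u_j-1}(t/u_{j-1})^{-\nu}\ge\tfrac12u_j^{1-\nu}u_{j-1}^{\nu}.
$$
The expected number of entrants is therefore at most $2B/(u_j^{1-\nu}u_{j-1}^\nu)$. Hence (S11) holds for
$$
\delta(T)=\min\bigl\{\tfrac12,\ (u_j^{1-\nu}u_{j-1}^\nu/B)^{1/2}\bigr\}\,1\{u_{j-1}\le T<u_j\}.
$$
It also holds for $\delta(T)=\frac121\{T\ge u_p\}$, since those outcomes are never seen.

Let $C$ now depend on $(\nu,p,\pi_*,\tau)$. The two-point bound shows that $\epsilon=Cx$ satisfies $\epsilon\ge u_p^{-\nu}$ and, for each such phase,
$$
\epsilon\ge\min\bigl\{u_{j-1}^{-\nu},\ (u_j^{1-\nu}u_{j-1}^{-\nu}/B)^{1/2}\bigr\}. \tag{S12}
$$

Let $j_*\le p$ be the first index with $u_{j_*}^{-\nu}\le\epsilon$, and put $\Gamma=\max(1,B\epsilon^2)$. For $1\le j\le j_*$, the first term in the minimum exceeds $\epsilon$. So either $u_j<2u_{j-1}$, or (S12) gives
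$$
u_j^\nu\le(\Gamma u_{j-1}^\nu)^{\nu/(1-\nu)}.
$$
Induction from $u_0=1$ yields $u_j^\nu\le C\Gamma^{s_j}$, where $s_j=\sum_{i=1}^j\{\nu/(1-\nu)\}^i$. Thus
$$
1/\epsilon\le u_{j_*}^\nu\le C\max(1,B\epsilon^2)^s ,
$$
which implies $x\ge B^{-s/(1+2s)}/C$. Any $c_*<1/C$ proves the theorem. ∎
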